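# TTree Revisited: A One-Step Proof of Optimality for Tree-Based State Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short proof of the optimality theorem for Uther and Veloso's Trajectory Tree, or TTree, algorithm. The theorem says that once trajectory values are constant across every abstract state, solving the abstract Semi-Markov Decision Problem (SMDP) also solves the base SMDP. The original proof uses six lemmas and an auxiliary control problem inside each abstract state. We replace the auxiliary problem with one subtraction, which shows that the base level Bellman residual of an action is a non-negative multiple of its abstract advantage. A telescoping sum then gives the theorem. The proof is self-contained, and it covers user supplied and stochastic abstract actions with no extra argument.

## 1 Introduction

Semi-Markov Decision Processes [1] model an agent whose actions have random outcomes and random durations. A large problem of this kind is often replaced by a smaller one, either by merging states, *e.g.* [2, 3], or by letting one decision govern many steps, *e.g.* [4, 5]. One must then show that the solution of the small problem is good for the large one.

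The TTree algorithm of Uther and Veloso [6] makes both reductions at once, and Theorem 1 of [6] gives a condition under which nothing is lost. The only proof known to us is theirs. It introduces the value of acting optimally inside a single abstract state, and compares four action-value functions through six lemmas. The proofs of two of these lemmas are deferred to Uther's thesis [7].

In this paper we prove the theorem from one identity, assuming none of those lemmas. The ingredients have precedents. The idea of testing the abstract value function against the base Bellman equation is already in [6]. When every abstract state is a single base state, our identity is the classical Jacobi transformation that removes self-transitions, *e.g.* [8]. The closing sum is the standard verification argument of dynamic programming [1], familiar also from reward shaping [9]. Our observation is that, under the TTree condition, *every* move inside an abstract state can be handled as if it were a self-transition.

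## 2 TTree

TTree partitions the base states using a tree, whose leaves are the abstract states. Its abstract actions are base level policies. To evaluate an abstract action, it runs that policy from a point in a leaf until the leaf is exited. The score of this trajectory is the reward collected plus the discounted value of the leaf entered. A leaf is split when these scores depend on the starting point.

The theorem concerns a tree that needs no further splits. The difficulty is that a trajectory commits to one abstract action for its whole stay in a leaf, while a base policy may change its mind at every step. We have to show that this freedom gains nothing.

## 3 Definitions

The base SMDP has finite sets of states $\mathcal S$ and actions $\mathcal A$, and a discount factor $\gamma\in(0,1)$. Action $a$ in state $s$ earns expected reward $r=R(s,a)$. It produces a next state $s'$ and a duration $t\ge 0$ with joint distribution $P_{s,a}$. We write $\mathbb E_{s,a}$ for expectation over this single step.

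A base policy $\pi$ may be stochastic and may depend on the history. From $s_0=s$ it generates $s_0,a_0,s_1,a_1,\dots$, where $a_i$ begins at time $\tau_i$ and $\tau_0=0$. We write $\mathbb E^\pi_s$ for expectation over this run, and set

$$
V^\pi(s)=\sum_{i\ge0}\mathbb E^\pi_s\big[\gamma^{\tau_i}R(s_i,a_i)\big],\qquad V^*(s)=\sup_\pi V^\pi(s). \tag{1}
$$

A policy is *optimal* if $V^\pi=V^*$. As usual, $Q^*(s,a)=\mathbb E_{s,a}[r+\gamma^tV^*(s')]$.

Following [6], we exclude zero time cycles. We need only the consequence that makes equation 1 well defined:¹

$$
\sum_{i\ge0}\mathbb E^\pi_s[\gamma^{\tau_i}]<\infty\qquad\text{for all }\pi\text{ and }s. \tag{2}
$$

> ¹ If durations are bounded below by a positive constant, the sum is bounded by a geometric series. In general it is enough that there be no non-empty set of states in which each state has an action that almost surely takes no time and stays in the set. Put $w_0=1$ and $w_{k+1}(s)=\max_a\mathbb E_{s,a}[\gamma^tw_k(s')]$. By induction, $w_{k+1}\le w_k$ and $\mathbb E^\pi_s[\gamma^{\tau_k}]\le w_k(s)$. The sets $C_k=\{s:w_k(s)=1\}$ decrease, so $C_m=C_{m+1}$ for some $m$. Each state of $C_m$ then has an action that almost surely takes no time and stays in $C_m$, so $C_m$ is empty. Hence $\beta=\max_s w_m(s)<1$, and conditioning every $m$ steps gives $\mathbb E^\pi_s[\gamma^{\tau_i}]\le\beta^{\lfloor i/m\rfloor}$.

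## 4 The Abstract SMDP

We first recall the construction in [6], and then derive the two equations about trajectory values that the proof uses.

### 4.1 States, Actions and Transitions

Fix any partition of $\mathcal S$ into abstract states, and let $\bar s$ be the one containing $s$. Each abstract action $\bar a$ in the finite set $\bar{\mathcal A}$ is a stationary, possibly stochastic, base policy $\pi_{\bar a}$. For each base action $a$, the set $\bar{\mathcal A}$ contains the *degenerate* abstract action that always performs $a$, which we also call $a$. We write $\mathbb E_{s,\bar a}$ for expectation over one base step from $s$, with the action drawn from $\pi_{\bar a}(s)$.

A *trajectory* for $\bar a$ from $s$ follows $\pi_{\bar a}$ up to the first state $s_{stop}$ outside $\bar s$. It has duration $t_{total}$ and discounted reward $r_{total}$. An abstract transition from $\bar s$ is a trajectory whose start is drawn uniformly from $\bar s$. The solution of the abstract SMDP is therefore given by the Bellman equations

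$$
\bar Q(\bar s,\bar a)=\mathbb E\big[r_{total}+\gamma^{t_{total}}\bar V(\bar s_{stop})\big],\qquad
\bar V(\bar s)=\max_{\bar a}\bar Q(\bar s,\bar a), \tag{3}
$$

where the expectation is over one abstract transition. If the trajectory never exits, the term containing $\bar V$ is zero.

An abstract policy $\bar\pi$ is *optimal* if $\bar\pi(\bar s)$ attains the maximum in equation 3 for every $\bar s$. Any abstract policy *induces* a base policy, which acts at $s$ according to the abstract action $\bar\pi(\bar s)$.

### 4.2 Trajectory Values

The score of a trajectory is $\hat T=r_{total}+\gamma^{t_{total}}\bar V(\bar s_{stop})$. It is integrable by equation 2. Let $\tilde T(s,\bar a)$ be its mean over trajectories for $\bar a$ from $s$.

Conditioning on the start state in equation 3 gives

$$
\bar Q(\bar s,\bar a)=\frac1{|\bar s|}\sum_{s\in\bar s}\tilde T(s,\bar a). \tag{4}
$$

After its first step, a trajectory has either ended or continues as a trajectory from $s'\in\bar s$. Conditioning on that step gives

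$$
\tilde T(s,\bar a)=\mathbb E_{s,\bar a}\big[r+\gamma^t\mathbf 1_{s'\notin\bar s}\,\bar V(\bar s')+\gamma^t\mathbf 1_{s'\in\bar s}\,\tilde T(s',\bar a)\big]. \tag{5}
$$

Uther and Veloso take equation 5 as the definition of $\tilde T$. The two definitions agree because the equation has only one solution. Indeed, for fixed $\bar a$, the difference $h$ of two solutions satisfies $|h(s)|\le\mathbb E_{s,\bar a}[\gamma^t|h(s')|]$. Iterating $n$ times gives $|h(s)|\le\mathbb E_s^{\pi_{\bar a}}[\gamma^{\tau_n}]\max|h|$, which tends to zero by equation 2.

## 5 Proof of Convergence

In this section we state and prove the theorem. We then look at ties, and at why the hypothesis must include non-optimal actions. Neither of these later subsections is needed for the proof.

### 5.1 Assumptions and Theorem

We use the same idealization as [6]. Sample means are replaced by expectations, trajectories are not truncated, and splitting ends only when no leaf has scores that vary with the starting point. Of the last condition we use only equality of the means, which is the formal hypothesis in [6].

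**Theorem 1** (Uther and Veloso). *Suppose that $\tilde T(\cdot,\bar a)$ is constant across each abstract state, for each abstract action $\bar a$. Then every optimal abstract policy induces an optimal base policy, and $V^*(s)=\bar V(\bar s)$ for all $s$.*

The proof runs as follows. We measure how much a single base step gains over $\bar V$. We show that no action gains anything, and that the selected action loses nothing. Then we add up the steps. Define

$$
\delta(s,\bar a)=\mathbb E_{s,\bar a}\big[r+\gamma^t\bar V(\bar s')\big]-\bar V(\bar s),\qquad
\lambda(s,\bar a)=\mathbb E_{s,\bar a}\big[\gamma^t\mathbf 1_{s'\in\bar s}\big]\in[0,1].
$$

Here $\delta$ is the one-step gain, or Bellman residual, and $\lambda$ is the discounted probability that the step stays in $\bar s$.

**Lemma 1.** *If $\tilde T(\cdot,\bar a)$ is constant across $\bar s$, then for every $s\in\bar s$,*

$$
\delta(s,\bar a)=\big(1-\lambda(s,\bar a)\big)\big(\bar Q(\bar s,\bar a)-\bar V(\bar s)\big). \tag{6}
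$$

By equation 4, the constant is $\bar Q(\bar s,\bar a)$. Equation 5 and the definition of $\delta$ therefore read

$$
\begin{aligned}
\bar Q(\bar s,\bar a)&=\mathbb E_{s,\bar a}\big[r+\gamma^t\mathbf 1_{s'\notin\bar s}\bar V(\bar s')\big]+\lambda(s,\bar a)\,\bar Q(\bar s,\bar a),\\
\delta(s,\bar a)+\bar V(\bar s)&=\mathbb E_{s,\bar a}\big[r+\gamma^t\mathbf 1_{s'\notin\bar s}\bar V(\bar s')\big]+\lambda(s,\bar a)\,\bar V(\bar s).
\end{aligned}
$$

Subtract the first line from the second. *q.e.d.*

**Proof of Theorem 1.** Let $\pi$ be any base policy. Conditioning on the history up to the choice of $a_i$ gives

$$
\mathbb E^\pi_s\big[\gamma^{\tau_i}\delta(s_i,a_i)\big]
=\mathbb E^\pi_s\big[\gamma^{\tau_i}R(s_i,a_i)+\gamma^{\tau_{i+1}}\bar V(\bar s_{i+1})-\gamma^{\tau_i}\bar V(\bar s_i)\big].
$$

Sum over $i$. The $\bar V$ terms telescope, and the remainder tends to zero by equation 2, so

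$$
V^\pi(s)-\bar V(\bar s)=\sum_{i\ge0}\mathbb E^\pi_s\big[\gamma^{\tau_i}\delta(s_i,a_i)\big]. \tag{7}
$$

Since $\bar Q\le\bar V$, Lemma 1 applied to the degenerate actions gives $\delta(s_i,a_i)\le0$. Hence $V^\pi(s)\le\bar V(\bar s)$ for every $\pi$.

Now let $\pi$ be induced by an optimal abstract policy $\bar\pi$. Given the history up to the arrival at $s_i$, the mean of $\delta(s_i,a_i)$ is $\delta(s_i,\bar\pi(\bar s_i))$, which is zero by Lemma 1. Hence $V^\pi(s)=\bar V(\bar s)$, and $\pi$ attains the bound in every state. *q.e.d.*

### 5.2 Ties Between Actions

The argument in [6] also compares the sets of optimal actions and policies at the two levels. Both comparisons follow from the same identity. Under the hypothesis of Theorem 1, equation 6 becomes

$$
Q^*(s,a)-V^*(s)=\big(1-\lambda(s,a)\big)\big(\bar Q(\bar s,a)-\bar V(\bar s)\big). \tag{8}
$$

So whenever $\lambda(s,a)<1$, action $a$ is optimal at $s$ if and only if it is optimal at $\bar s$. This covers every action that has a positive probability of taking time. In the remaining case, $\lambda(s,a)=1$, the action is an instantaneous move inside the leaf, and it is optimal at $s$ whatever its abstract value.

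For policies the converse holds without exception. Suppose that $\bar\pi$ induces an optimal base policy. The terms in equation 7 are then non-positive and sum to zero, so the first term, $\delta(s,\bar\pi(\bar s))$, is zero for every $s$. Each leaf contains a state with $\lambda(s,\bar\pi(\bar s))<1$. Otherwise the policy would remain in that leaf forever with no time passing, contrary to equation 2. At such a state, Lemma 1 gives $\bar Q(\bar s,\bar\pi(\bar s))=\bar V(\bar s)$. Thus $\bar\pi$ is an optimal abstract policy.

### 5.3 Splitting on Non-Optimal Actions

Uther and Veloso show by a three-state example that constant values for the best action alone are not enough. Our proof separates the two roles of the hypothesis. Constancy for the selected action shows that the induced policy *achieves* $\bar V$. Constancy for the degenerate actions shows that no policy *exceeds* $\bar V$. Their example loses the second property.

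No other action enters the proof. A supplied or random abstract action therefore needs to have constant values only in the leaves where it is selected.

## 6 Discussion

Table 1 compares our argument with the one printed in [6]. We have not consulted the two proofs deferred to [7]. The main saving is the removal of $\tilde Q^*$ and $\tilde V^*$, the optimal value functions of the control problem inside a leaf. These functions couple all the actions through a maximum. Lemma 1 instead treats one action at one state, using only linear equations.

**Table 1.** The lemmas of [6] and their counterparts here

| Lemma in [6] | Content | Here |
|---|---|---|
| 1 (deferred to [7]) | $\hat T$ has mean $\tilde T$ | Equation 5 and its uniqueness |
| 2 | $\tilde Q^*\ge\tilde T$ | Not needed |
| 3 (deferred to [7]) | $\tilde T$ and $\tilde Q^*$ share maxima and maximizers | Replaced by the subtraction in Lemma 1 |
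| 4 | $\bar Q=\tilde T$ | Equation 4 |
| 5 | Correct values outside a leaf give correct values inside | Not needed |
| 6 | $\bar V$ solves the base problem | Equation 7 |

Other exact abstraction theorems use hypotheses that TTree does not supply. Some require $Q^*$ to be constant across each abstract state, *e.g.* [10, 11]. Others require merged states to agree in the rewards and discounted transition probabilities of their extended actions, *e.g.* [12, 13].

To see that both requirements can fail, take the three-state layout of [6] with different rewards. One leaf is $\{s_1,s_2\}$, and the other is an absorbing state $s_3$ with no reward. Each step takes unit time, and the abstract actions are the two degenerate ones. Action $a_1$ moves from $s_1$ or $s_2$ to $s_3$ with reward 1. Action $a_2$ moves along $s_1\to s_2\to s_3$ with reward 0. On the first leaf $\tilde T(\cdot,a_1)=1$ and $\tilde T(\cdot,a_2)=0$, so Theorem 1 applies. However, $Q^*(s_1,a_2)=\gamma$ while $Q^*(s_2,a_2)=0$, and the discounted exit probabilities under $a_2$ are $\gamma^2$ and $\gamma$. Equation 8 accounts for the variation in $Q^*$: it comes entirely from $\lambda$.

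Abstractions that pair state aggregation with extended actions are also studied in [14, 15]. Those papers bound the value lost by an approximate abstraction, a question we do not address.

## 7 Conclusion

We have given a self-contained proof of the TTree optimality theorem. When trajectory values are constant across a leaf, steps that stay in the leaf only rescale an action's advantage by the factor $1-\lambda$. They cannot make it positive, so no base policy improves on the abstract solution.
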